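# THE LIMITING ACCURACY OF MONTE CARLO INTEGRAL METHODS AND THE PRICE OF THEIR ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Monte Carlo versions of the integral method of Chew and Zheng and of its primal-dual acceleration replace each level set by a box built from $s$ sample points. We consider fresh samples in every step and a fixed function without plateaus, with a unique interior maximizer near which it is concave and decreases like a power of a norm. The number of correct digits of an unlimited run, divided by $2^s$, is shown to have an explicit exponential limit law. Consequently, at a smooth nondegenerate maximum in dimension $n\ge2$, the accelerated implementation needs asymptotically more evaluations than the original one for the same probability of success. For convex level sets we also determine the sharp constant in the work of the best level schedule that keeps the maximizer in its boxes.

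**Keywords:** global optimization, integral method, primal-dual method, random boxes, premature convergence.

**Mathematics Subject Classification:** 90C26, 65C05, 60F05.

## 1 Introduction and historical remarks

Let $f$ be a bounded measurable function on a compact box $D\subset\mathbb R^n$, let $\mu$ be Lebesgue measure, and put
$$\alpha^*=\operatorname{ess\,sup}f,\qquad [f\ge\alpha]=\{x\in D\mid f(x)\ge\alpha\}.$$
The *share* of a set $A$ in a set $T$ is $\mu(A\cap T)/\mu(T)$. The letters $c,C$ denote positive constants independent of the sample size and the accuracy, and "whp" means "with probability tending to one".

The method of Chew and Zheng [3] (**ZM**) raises a level $\alpha$ to the mean of $f$ over $[f\ge\alpha]$. Its implementation draws $t$ points above the current level and searches next in a box fitted to them. Building on the volume function of [6], Hichert, Hoffmann, Phú and Reinhardt [4] introduced a primal-dual method (**PDM**), which for the same $t$ needed clearly fewer evaluations in most of their tests. They mention the natural suspicion that **PDM** is less reliable, which the tests did not confirm, and they leave open the best choice of its two safeguards.

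We ask how many correct digits these implementations deliver if they are never stopped. Under the assumptions of Section 2.2 the answer is asymptotically an exponential random variable, of order $2^t$ for **ZM** and of order $2^{2t/3}$ for **PDM**. Its parameter is an explicit infinite product, which at a smooth nondegenerate maximum does not depend on $f$. This makes it possible to compare the methods at equal reliability.

For exact sampling from level sets, linear convergence is classical [9]. For **ZM** with boxes, the closest earlier result known to us is an upper estimate of order $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$ for the work at accuracy $\varepsilon$, with an unspecified constant [3, 10]. We obtain the exact constant and a lower bound. For the related sampling regions of nested sampling, Buchner [2] gives heuristic coverage estimates. Huang and Zhang [5] prove non-convergence of probabilistic direct search by summing its step lengths, an idea that also underlies our Lemma 6.

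Throughout, $f$ and $n$ are fixed. We do not treat branching, or the reuse of old points, which was partly allowed in the tests of [4].

Section 2 defines the algorithms and Section 3 describes their usual behaviour. Section 4 computes the probability of losing the maximizer. Section 5 gives the limit law and the work, and Section 6 the lower bound and the comparison.

## 2 Monte Carlo integral methods

### 2.1 The algorithms

The *bounding box* of a set is the smallest axis-parallel box containing it. Take the bounding box of $x_1,\dots,x_m$, move each face outward by $1/(m-1)$ times the corresponding edge length, and intersect with $D$. The result is denoted by $D(x_1,\dots,x_m)$.

**Algorithm 1.**

*Initialization:* Fix $\alpha_0<\alpha^*$ and put $D_0=D$.

*Step $k$:* Evaluate $f$ at independent uniform points of $D_k$ until $t$ of them lie in $S_k=D_k\cap[f\ge\alpha_k]$. Call these $x_1,\dots,x_t$, with values $y_1\ge\dots\ge y_t$ and mean value $\bar y$. Then apply one of the following rules.

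**ZM.** Put $D_{k+1}=D(x_1,\dots,x_t)$ and $\alpha_{k+1}=\bar y$. Here $s=t$.

**RM** (rank method, with quantile levels as in [7]). Put $D_{k+1}=D(x_1,\dots,x_s)$ and $\alpha_{k+1}=y_j$. Here $s/t\to a$ and $j/t\to b$ as $t\to\infty$, with $0<b<a\le1$.

**PDM** [4, Sections 5 and 6]. Suppose $\alpha^*<0$, and let $s=t-\lfloor t/3\rfloor+1$, $j=t-\lfloor4t/5\rfloor+1$, $u_0=-\mu(D)$.

1. Put $\tilde\alpha=\min\{y_s,\bar y\}$ and build $D_{k+1}$ from the points with $y_i\ge\tilde\alpha$.
2. Put $\hat u=(1-\tilde\alpha/\alpha_k)u_k$. Let $i\ge2$ be the first index with $\mu(D(x_1,\dots,x_i))\ge|\hat u|$, or $i=t$ if there is none. Put $\hat\alpha=\min\{y_j,y_i\}$.
3. If $\hat\alpha\ge\tilde\alpha$, put $(\alpha_{k+1},u_{k+1})=(\hat\alpha,\hat u)$. Otherwise put $(\alpha_{k+1},u_{k+1})=(\tilde\alpha,-\mu(D_{k+1}))$.

Almost surely $x_1$ is interior to $D_{k+1}$ and is a point of approximate continuity of $f$. When ties have probability zero, this gives $\mu(S_{k+1})>0$, so the run is well defined.

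In **PDM** we always have $|u_k|\le3^n\mu(D_k)$, because the enlargement at most triples each edge. Also $0\le1-\tilde\alpha/\alpha_k\le(\alpha^*-\alpha_k)/|\alpha^*|$. Hence
$$\mu(D(x_1,\dots,x_j))\ge 3^n\frac{\alpha^*-\alpha_k}{|\alpha^*|}\,\mu(D_k)\quad\Longrightarrow\quad\alpha_{k+1}=y_j.\tag{1}$$

### 2.2 Assumptions and notation

We assume the following throughout.

**(A1)** $\mu[f=\alpha]=0$ for all $\alpha$.

**(A2)** There is $x^*\in\operatorname{int}D$ with $\sup_{D\setminus U}f<f(x^*)$ for every neighbourhood $U$ of $x^*$. We take $x^*=0$.

**(A3)** $f$ is concave near $0$, and $f(0)-f(x)=\|x\|^p(1+O(\|x\|^\eta))$ as $x\to0$, for some norm, some $p\ge1$ and some $\eta>0$.

For **PDM** we also assume $p\le3n$. If $f$ is $C^3$ near $0$ with a negative definite Hessian at $0$, then (A3) holds with $p=2$; we call this the *nondegenerate case*. Away from $0$ the function may be discontinuous and multimodal.

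Put $(a,b)=(2/3,1/5)$ for **PDM**, and $(a,b)=(1,b_Z)$ for **ZM**, where $b_Z=(n/(n+p))^{n/p}$. Fix $\sigma>0$ with $4\sigma<\min\{b,a-b\}$. For large $t$, all three rules satisfy
$$\#\{i\mid y_i<\alpha_k+\tau\}\le\sigma t\quad\Longrightarrow\quad\alpha_{k+1}\ge\alpha_k+\tau/2.\tag{2}$$

Let $K$ be the unit ball of the norm, $\varphi=(\alpha^*-f)^{1/p}$ and $K_r=[\varphi\le r]$. Then $c\|x\|\le\varphi(x)\le C\|x\|$ on $D$. For small $r$ the set $K_r$ is convex, and
$$(1+Cr^\eta)^{-1}rK\subset K_r\subset(1+Cr^\eta)\,rK.\tag{3}$$
Put $\varrho(r)=\sup\{\varrho\mid\varrho K\subset K_r\}$.

The letter $\nu$ runs through the $2n$ signed coordinate vectors, and $\nu x$ is the scalar product. Let $\ell_\nu(A)=\sup_{x\in A}\nu x$ and $h_\nu=\ell_\nu(K)$. Let $g_\nu$ be the density of $\nu x$ at $0$ for $x$ uniform in $K$. The constants of our results are
$$q=b^{1/n},\qquad\theta_\nu=2g_\nu h_\nu,\qquad\Lambda=\frac{\sum_\nu e^{-\theta_\nu/(1-q)}}{\prod_{k\ge1}(1-q^k)},\tag{4}$$
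and the ratio $\kappa$ of the measure of the bounding box of $K$ to $\mu(K)$.

Finally, define $r_k$ by $\alpha_k=\alpha^*-r_k^p$. Let $R_k=\varphi(x_{s+1})$ if $s<t$, and $R_k=r_k$ if $s=t$. Given the past and $R_k$, the best $s$ points, in random order, are independent and uniform in $T_k=D_k\cap K_{R_k}$. Their bounding box $B_k$ lies in $D_{k+1}$. *State $k$* means the history before step $k$, and probabilities "from a state" are conditional on it.

## 3 Boxes and level sets

### 3.1 Two properties of boxes

For a box $B$ put
$$\iota(B)=\min_\nu\ell_\nu(B)/h_\nu,\qquad\beta(B)=\mu(B\cap K)/\mu(K).$$
For $r\geq0$ we have $rK\subset B$ exactly when $r\le\iota(B)$.

If $x$ is uniform in a convex body of width $w$ in direction $\nu$, the density of $\nu x$ is at most $n/w$. Indeed, the body contains two cones of total height $w$ over each section. We call this the *density bound*.

**Lemma 1.** *Let $1<\lambda\le2$.*

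1. *For $y\ge0$, the share of $\{\nu x\le yh_\nu\}$ in $K$ is at most $(1+ny)/2$. In particular, $\ln(2\beta(B))\le n\,\iota(B)$ if $0\in B$.*
2. *There is $c_0>0$ such that $0\le\iota(B)\le1/\lambda$ and $\lambda'\ge\lambda$ imply $\ln\beta(\lambda'B)\ge\ln\beta(B)+c_0n\,\iota(B)$.*

**Proof.** Part 1 follows from the density bound. In part 2, $\beta(\lambda'B)$ increases with $\lambda'$ because $0\in B$, so we may assume $\lambda'=\lambda$ and $\iota(B)>0$. Put $\tau=(\lambda-1)\iota(B)\le1$. Since $\tau K\subset(\lambda-1)B$,
$$(1-\tau)(B\cap K)+\tau K\subset\lambda B\cap K.$$
The Brunn–Minkowski inequality gives $\beta(\lambda B)^{1/n}\ge(1-\tau)\beta(B)^{1/n}+\tau$. The box $B$ misses a cap $\{\nu x>h_\nu/\lambda\}$ of $K$, so $\beta(B)\le1-c$, and the assertion follows. ∎

The next lemma is Wald's construction of tolerance rectangles [8].

**Lemma 2.** *Let $B$ be the bounding box of $s>2n$ independent uniform points of $T$, and let $W_\nu$ be the share of $\{\nu x\le\ell_\nu(B)\}$ in $T$. Then $W_\nu^s$ is uniform on $[0,1]$, and the share of $B$ in $T$ is at least $W_\nu e^{-Y_\nu/s}$. Here $Y_\nu$ is independent of $W_\nu$ and is distributed as $\sum_{i=1}^{2n-1}\frac{s}{s-i}E_i$, with independent standard exponential variables $E_i$.*

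**Proof.** Cut $T$ at the point maximizing $\nu x$ and discard this point. The other points are conditionally independent and uniform in the remaining part. Repeat for the other $2n-1$ directions. What is left lies in $B$. A cut made with $s-i$ points retains a share distributed as the maximum of $s-i$ uniform variables, independently of the earlier cuts. ∎

### 3.2 Ordinary steps

We choose a small $\gamma>0$, put $\lambda=(1-\gamma)^{-1/2}$, and then choose a small $r_*$. In particular, the factor $1+Cr^\eta$ in (3) is to be at most $\lambda^{1/4}$ for $r\le r_*$.

**Definition 1.** State $k$ is **admissible** if $r_k\le r_*$, $\beta(D_k/r_k)\ge1/4$ and $D_k\subset\gamma^{-2}r_kK$. It is **covering** if moreover $\iota(D_k)\ge\lambda r_k$. In a covering state, $S_k=K_{r_k}$.

**Definition 2.** Step $k$ is **ordinary** if it uses at most $t^2$ evaluations,
$$\gamma r_k\le r_{k+1}\le\lambda^{-2}R_k,\qquad D_{k+1}\subset\gamma^{-2}r_{k+1}K,\qquad\varphi(x_1)\ge5^{-t}r_k,$$
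and, for **PDM**, $\alpha_{k+1}=y_j$.

**Lemma 3.** *For large $t$, the step from an admissible state is ordinary with probability at least $1-4^{-t}$. If also $\iota(D_k)\ge\lambda^{-1/2}r_k$, the next state is covering with probability at least $1-e^{-cs}$.*

**Proof.** We have $\mu(S_k)\ge cr_k^n$. Let $r_*^\eta\le\delta$. By (3), every shell $\{r\le\varphi\le r+\delta r_k\}$ and every slab $\{y\le\nu x\le y+\delta r_k\}$ has share at most $C\delta$ in $S_k$. Cover $S_k$ by $O(1/\delta)$ consecutive shells, and likewise by slabs in each direction. The probability that one of these sets contains at least $\sigma t$ of the points is at most $C\delta^{-1}2^t(C\delta)^{\sigma t}$. For a small fixed $\delta$ this is at most $5^{-t}$.

Outside this event no shell or slab contains $2\sigma t$ points. For **ZM**, the mean of the $\varphi(x_i)^p$ then lies between $\delta^pr_k^p/2$ and $(1-\delta/2)r_k^p$. For the other rules, $\delta r_k\le\varphi(x_j)\le(1-\delta)R_k$ and $\mu(D(x_1,\dots,x_j))\ge(\delta r_k)^n$, so (1) applies to **PDM** if $r_*$ is small. This gives the bounds on $r_{k+1}$ for $\gamma\le\delta/(2p)$.

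The inclusion follows from $D_{k+1}\subset Cr_kK$ when $\gamma\le1/C$. The acceptance probability is bounded below, so more than $t^2$ evaluations occur with probability at most $e^{-ct^2}$. Finally, $\mathbb P(\varphi(x_1)<5^{-t}r_k)\le Ct5^{-t}$.

Under the additional hypothesis, $\lambda^{-1/2}R_kK\subset T_k\subset2R_kK$. Each set $\{\nu x\ge R_kh_\nu/\lambda\}$ therefore has share at least $c$ in $T_k$. If all of them are hit and the step is ordinary, then $\iota(D_{k+1})\ge R_k/\lambda\ge\lambda r_{k+1}$. ∎

**Lemma 4.** *There is a fixed $k_0$ such that whp state $k_0$ is covering, $r_{k_0}\ge c$, and the first $k_0$ steps use $O(t)$ evaluations and find no point with $\varphi<5^{-t}$.*

**Proof.** We claim that for each fixed $k$, whp $r_k\ge c_1^kr_0$ and $\iota(D_k)\ge\varrho(r_k)-o(1)$. Here $c_1$ is independent of $k$ and $\gamma$. The claim holds for $k=0$.

If it holds for $k$, then $\mu(S_k)\ge cr_k^n$. Whp fewer than $\sigma t$ points have $\varphi<2c_1r_k$, and this gives $r_{k+1}\ge c_1r_k$. The sample becomes dense in $\varrho(r_k)K$, and $D_{k+1}$ contains every sample point of $K_{r_{k+1}}$. This completes the induction. The bound on $\mu(S_k)$ also gives the assertions about the evaluations.

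By (A1), $\alpha\mapsto\mu[f\ge\alpha]$ is uniformly continuous. Hence there is $\tau>0$ such that the premise of (2) holds whp as long as $r_k>r_*$. So whp $r_k\le r_*$ for some fixed $k\ge1$. Then $\iota(D_k)\ge\lambda^{-1/2}r_k$ and $D_k\subset(C/c_1)r_kK$. For small $\gamma$ this state is admissible, and Lemma 3 applies. ∎

## 4 Loss of the maximizer

Call a state **deep** if $r_k\le(1-\gamma)^s$. By Lemmas 3 and 4, a deep covering state is reached whp after $k_0+s$ steps. From then on the factor in (3) is at most $1+s^{-2}$. For convex $A\ni0$ and $R\le r_k$, scaling therefore gives
$$\frac{\mu(A\cap K_R)}{\mu(K_R)}=\frac{\mu(A\cap RK)}{\mu(RK)}\,e^{O(s^{-2})}.\tag{5}$$
If $0\notin A$, the left side is at most $\frac12e^{O(s^{-2})}$, by comparison with a half-space through $0$.

We measure the safety of a state by
$$X_k=s\ln\big(2\beta(D_k/r_k)\big)\le s\ln2.$$
If $X_k>0$, then $0\in D_k$. Suppose that step $k$ is ordinary, that $0\in B_k$, and that state $k+1$ is not covering. Then $\iota(B_k/R_k)<1/\lambda$, and Lemma 1 with $\lambda'=R_k/r_{k+1}$ yields
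$$X_{k+1}\ge s\ln\big(2\beta(B_k/R_k)\big)+c_0ns\,\iota(B_k/R_k).\tag{6}$$

**Lemma 5.** *Let $0<\chi<1$. From a deep admissible state $k$, a covering state is reached within $s$ ordinary steps, through boxes containing $0$, except with probability at most $C_\chi e^{-\chi X_k}+s4^{-t}$.*

**Proof.** Apply Lemma 2 to $T_k$ with a fixed $\nu$, and put $V_k=1+Y_\nu-s\ln W_\nu$. The conditional law of $V_k$ does not depend on the past. So the $V_k$ are independent and identically distributed, and $\mathbb Ee^{\chi V_k}$ stays bounded as $s\to\infty$.

Suppose $X_k>V_k$. Then $0\in D_k$, so $\beta(D_k/R_k)\ge\beta(D_k/r_k)$. Lemma 2 and (5) show first that $0\in B_k$, and then that $s\ln(2\beta(B_k/R_k))\ge X_k-V_k$. If the step is ordinary and the next state is not covering, (6) and Lemma 1 give
$$X_{k+1}\ge(1+c_0)(X_k-V_k).$$

Let $\Sigma=\sum_{i\ge0}(1+c_0)^{-i}V_{k+i}$. If $\Sigma\le X_k-1$, induction gives $X_{k+i}\ge(1+c_0)^i$ as long as the steps are ordinary and no covering state has occurred. These states are admissible, and this cannot continue for $s$ steps because $X_{k+i}\le s\ln2$. By Jensen's inequality,
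$$\mathbb Ee^{\chi\Sigma}\le\prod_{i\ge0}\big(\mathbb Ee^{\chi V_k}\big)^{(1+c_0)^{-i}}\le C.$$
Markov's inequality and Lemma 3 finish the proof. ∎

Because of the enlargement, a box that misses $0$ can regain it. The next lemma limits this effect. Put $d_k=\min_{D_k}\varphi$.

**Lemma 6.** *From a deep state $m$ with $d_m>0$,*
$$\mathbb P\Big(\inf_{k\ge m}d_k<d_m/2\Big)\le\frac{Cr_m}{s\,d_m}.$$

**Proof.** For $k\ge m$, the sets $S_k$ and $D_{k+1}$ lie in $Cr_kK$, where $\psi=\varphi^p$ is convex. Put $G_k=r_k-d_k$ and $\Delta=r_k^p-d_k^p$. We first show that
$$d_k-d_{k+1}\le CG_k/s.\tag{7}$$
Convexity and $\psi\asymp\|x\|^p$ imply that $\varphi$ is Lipschitz near $0$. Hence $d_k-d_{k+1}\le Cr_k/s$, which proves (7) if $d_k\le r_k/2$.

Let $z$ minimize $\psi$ on $D_k$, and take a subgradient $\zeta$ at $z$ with $\zeta(x-z)\ge0$ on $D_k$. Since $D_k$ is a box, each coordinate term $\zeta^i(x^i-z^i)$ is nonnegative there. On $S_k$ the sum of these terms is at most $\Delta$, so each lies in $[0,\Delta]$. On $D_{k+1}$ each is therefore at least $-\Delta/(s-1)$. Thus $d_{k+1}^p\ge d_k^p-n\Delta/(s-1)$, which proves (7) if $d_k\ge r_k/2$.

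Now choose $\delta$ with $(1-\delta)^n=1-\sigma/2$. With probability at least $1/2$, all but at most $\sigma t$ points lie in $z+(1-\delta)(S_k-z)$, where $\psi\le r_k^p-\delta\Delta$. Then (2) gives $r_k-r_{k+1}\ge\delta G_k/(2p)$. With (7) we obtain, for large $s$,
$$\mathbb E(G_{k+1}\mid\text{state }k)\le(1-c)G_k.$$
So $\mathbb E\sum_{k\ge m}G_k\le Cr_m$. Sum (7) and apply Markov's inequality. ∎

We record one more fact. Suppose that in an ordinary step the empirical distribution of the numbers $(\varphi(x_i)/r_k)^n$ tends to the uniform distribution on $[0,1]$. Then
$$R_k/r_k\to a^{1/n},\qquad r_{k+1}/r_k\to q,\qquad D_{k+1}=D(x_1,\dots,x_s)\ \text{ eventually}.\tag{8}$$
For **ZM** this uses $\int_0^1y^{p/n}dy=n/(n+p)$. For **PDM**, $p\le3n$ gives $b_Z<2/3$ and hence $\bar y>y_s$.

**Definition 3.** Start from a deep covering state, renumbered as state $0$. A **return** occurs if another covering state is reached within $2s$ steps, all of them ordinary. A **loss** occurs if, for some $m\le s$, the first $m$ steps are ordinary, none of the states $1,\dots,m$ is covering, and $d_k\ge r_m/s$ for all $k\ge m$.

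These two events are disjoint.

**Proposition 7.** *Uniformly over deep covering states, as $t\to\infty$,*
$$\mathbb P(\text{loss})=(\Lambda+o(1))2^{-s},\qquad\mathbb P(\text{neither loss nor return})=o(2^{-s}).$$
*With probability $1-O(2^{-s})$ there is a return through boxes containing $0$.*

**Proof.** Here $T_0=K_{R_0}$. Put $Z_\nu=s\ln(2W_\nu)$. By Lemma 2,
$$\mathbb P(Z_\nu\le z\mid R_0)=2^{-s}e^z\qquad(z\le s\ln2).$$
Fix $M\ge2$ and let $A_\nu=\{Z_\nu\le M\}$. This event says that the best $s$ points all satisfy $\nu x\le l_0$, where $l_0$ is determined by $R_0$ and $2g_\nu sl_0/R_0\to M$.

**Case 1.** *No $A_\nu$ occurs.* By (5) and Lemma 1,
$$ns\,\ell_\nu(B_0)/(h_\nu R_0)\ge Z_\nu-1>0$$
for all $\nu$, so $0\in B_0$. Suppose the step is ordinary and state 1 is not covering. For the direction $\nu$ attaining $\iota(B_0)$, Lemma 2, (5) and (6) give
$$X_1\ge(1+c_0)(Z_\nu-1)-Y_\nu.$$
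If the right side is positive, state 1 is admissible and Lemma 5 applies. Otherwise the resulting bound holds trivially. Choose $\chi<1$ with $\chi(1+c_0)>1$. Since $Y_\nu$ and $Z_\nu$ are independent, the probability that Case 1 occurs without a return through boxes containing $0$ is at most
$$C\sum_\nu\mathbb Ee^{\chi Y_\nu}\int_M^\infty e^{-\chi(1+c_0)z}\,2^{-s}e^z\,dz+(s+1)4^{-t}\le\big(Ce^{-cM}+o(1)\big)2^{-s}.$$
Since $\mathbb P(A_\nu)=e^M2^{-s}$, this already proves the last assertion.

**Case 2.** *Two of the $A_\nu$ occur.* Then all $s$ points lie in one of finitely many sets of share at most $1/2-c$ in $T_0$. This has probability $o(2^{-s})$.

**Case 3.** *A given $A_\nu$ occurs.* We condition on this event, which does not change the law of $R_0$. Let $K^-=K\cap\{\nu x\le0\}$, and put $l_k=\ell_\nu(D_k)$ for $k\ge1$. We claim that for each fixed $k$, whp step $k$ is ordinary and its best $s$ points are drawn uniformly from
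$$K_{R_k}\cap\{\nu x\le l_k\},$$
with $sl_k/r_k$ bounded in probability. For $k=0$ this holds because $4^{-t}=o(2^{-s})$.

Assume it for $k$. The sampling set, divided by $R_k$, tends to $K^-$. By symmetry the norm has the same distribution in $K^-$ as in $K$, so (8) holds in probability. Moreover, $B_k/R_k$ tends to the bounding box of $K^-$, whose width in direction $\nu$ is $h_\nu$.

A slab of thickness $yR_k/s$ below the face $\nu x=l_k$ has share $(2g_\nu y+o(1))/s$ in the sampling set. Hence $2g_\nu s(l_k-\ell_\nu(B_k))/R_k$ converges in law to a standard exponential variable $E_k$, independent of the earlier ones. The enlargement gives
$$l_{k+1}=\ell_\nu(B_k)+(h_\nu+o(1))R_k/s.$$
For $\nu'\ne\nu$ we have $\ell_{\nu'}(K^-)>0$. Since $r_{k+1}\le\lambda^{-2}R_k$, whp the other faces of $D_{k+1}$ do not meet $\lambda r_{k+1}K\cap\{\nu x\le l_{k+1}\}$. So $S_{k+1}=K_{r_{k+1}}\cap\{\nu x\le l_{k+1}\}$, and state $k+1$ is admissible but not covering. With Lemma 3 this proves the claim.

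Since $R_k/R_0\to q^k$, it follows that for fixed $m$
$$2g_\nu s\,l_m/R_0\ \Longrightarrow\ \Xi_m=M+\sum_{k=0}^{m-1}q^k(\theta_\nu-E_k),$$
$$X_m=2g_\nu s\,l_m/r_m+o(1)\ \Longrightarrow\ a^{1/n}q^{-m}\Xi_m.$$
The limit $\Xi=\lim_m\Xi_m$ is almost surely nonzero. So $q^{-m}\Xi_m$ tends to $+\infty$ or $-\infty$ according to the sign of $\Xi$. When $X_m$ is large and positive, Lemma 5 gives a return with probability close to one. When $sl_m/r_m$ is large and negative, Lemma 6 and $d_m\ge c|l_m|$ give a loss with probability close to one. Letting first $t$ and then $m$ tend to infinity, we obtain
$$\mathbb P(\text{loss}\mid A_\nu)\to\mathbb P(\Xi<0),\qquad\mathbb P(\text{return}\mid A_\nu)\to\mathbb P(\Xi>0).$$

Put $Q=\sum_{k\ge1}q^kE_k$. Integration over $E_0$ gives
$$2^s\,\mathbb P(A_\nu)\,\mathbb P(\Xi<0)=\mathbb E\min\{e^M,e^{Q-\theta_\nu/(1-q)}\}.$$
As $M\to\infty$, this increases to $e^{-\theta_\nu/(1-q)}\prod_{k\ge1}(1-q^k)^{-1}$. Sum over $\nu$, use Cases 1 and 2, and let $M\to\infty$. All estimates were uniform in the initial state. ∎

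**Remark 1.** The variable $Q$ and its connection with $q$-products are well known [1]. In (4), the numerator records the protection given by the enlargement, and the product records further cuts made in later steps.

## 5 Accuracy and work of ZM, RM and PDM

Let $\mathcal E$ be the difference between $\alpha^*$ and the supremum of all values found in an unlimited run. Let $N(\varepsilon)\le\infty$ be the number of evaluations up to the first value of at least $\alpha^*-\varepsilon$, and put $L=\frac np\ln(1/\varepsilon)$.

**Theorem 8.** *Assume (A1)–(A3), and for **PDM** also $\alpha^*<0$ and $p\le3n$. For each rule of Algorithm 1 and each $x\ge0$,*
$$\lim_{t\to\infty}\mathbb P\Big(\ln\frac1{\mathcal E}>x\,2^s\Big)=\exp\Big(-\frac{\Lambda x}{p\ln(1/q)}\Big).$$

**Theorem 9.** *Under the same assumptions, let $\varepsilon\to0$, $t=O(\ln L)$ and $L2^{-s}\to\xi\in[0,\infty)$. Then*
$$\mathbb P(N(\varepsilon)<\infty)\to\exp\Big(-\frac{\Lambda\xi}{\ln(1/b)}\Big),$$
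*and conditionally on this event*
$$\frac{N(\varepsilon)}{\kappa sL}\to\frac1{b\ln(1/b)}\quad\text{in probability}.$$
*If $\xi=0$, then whp all boxes used up to evaluation $N(\varepsilon)$ contain $x^*$.*

**Remark 2.** In the nondegenerate case $K$ is an ellipsoid. By affine invariance,
$$\theta_\nu=\frac{2\,\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}$$
for every $\nu$. The law in Theorem 8 then depends only on $n$ and the rule, and not on the Hessian.

**Remark 3.** In the nondegenerate case with $n=2$, we get $\Lambda\approx1.38$ for **ZM** and $\Lambda\approx1.07$ for **PDM**. The number of correct decimals is asymptotically a standard exponential variable multiplied by about $0.22\cdot2^t$ and $0.65\cdot2^s$, respectively. For $t=30$, $s=21$, both scales are far beyond any test tolerance. This is consistent with the observations in [4].

**Proof of Theorems 8 and 9.** Whp the first $k_0+s$ steps lead to a deep covering state, use $O(t^3)$ evaluations and change $\ln r_k$ by $O(t)$. Divide the rest of the run into cycles at the covering states. Let $J$ be the number of returns before the first cycle that is not a return. By Proposition 7, $\Lambda2^{-s}J$ converges in law to a standard exponential variable, and cycle $J+1$ is whp a loss.

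A return lowers $\ln r_k$ by $O(s)$ and uses at most $2st^2$ evaluations. With probability $1-O(e^{-cs})$ a cycle consists of one ordinary step. For this step (8) holds in probability, and $D_{k+1}/R_k$ tends to the bounding box of $K$. Count the contribution of a cycle as zero if it is not a return. Then, uniformly in the starting state $k$ of the cycle:

- the mean decrease of $\ln r_k$ is $\ln(1/q)+o(1)$;
- the mean work is $t\mu(D_k)/\mu(K_{r_k})+o(1)$;
- the ratio $\mu(D_k)/\mu(K_{r_k})$ is bounded, and its value at the start of the next cycle tends in probability to $\kappa a/b$.

Let $I/t^6\to\infty$, and apply Doob's inequality to the centred sums, whose increments are $O(t^3)$. In probability and uniformly in $i\le\min\{I,J\}$, the first $i$ cycles
$$\text{lower }\ln r_k\text{ by }\ i\ln(1/q)+o(I)\quad\text{and use }\ i\kappa s/b+o(sI)\ \text{ evaluations}.\tag{9}$$

As long as the steps are ordinary, the least value of $\varphi$ found before step $k$ lies between $5^{-t}r_k$ and $r_k$. After a loss all new values are at least $r_m/s$. Taking $I$ to be an arbitrarily large multiple of $2^s$, we get
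$$\ln(1/\mathcal E)=pJ\ln(1/q)+o(2^s)$$
in probability. This proves Theorem 8 and the first limit in Theorem 9.

Now take $I$ of order $L$. By (9), accuracy $\varepsilon$ is reached after $(1+o(1))L/\ln(1/b)$ cycles if the returns last that long, and (9) then gives the work. The borderline values of $J$ are negligible because its limit law is continuous. If $\xi=0$, a box in these cycles misses $0$ with probability $O(L2^{-s})=o(1)$, by Proposition 7. The earlier boxes contain $0$ whp by Lemma 3 and the proof of Lemma 4. ∎

## 6 Optimal schedules and comparison of the methods

**Definition 4.** A **schedule** chooses before step $k$ two integers $t_k\ge s_k\ge2$ and a level $\alpha_k$ with $\mu(S_k)>0$. The choice may depend measurably on the past, and also on $f$ and $\varepsilon$. The step draws points as in Algorithm 1 until $t_k$ are accepted, and puts $D_{k+1}=D(x_1,\dots,x_{s_k})$.

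This includes **ZM**, **RM** and any extrapolation of the levels. It also includes **PDM** with boxes built from the best $s$ points, with or without the safeguard $y_j$.

**Theorem 10.** *Assume (A1)–(A3), and let all sets $[f\ge\alpha]$ be convex. Let $0<\delta_0<1$. As $\varepsilon\to0$, uniformly over all schedules, the probability tends to zero that*
$$N(\varepsilon)\le\bar N:=(1-\delta_0)\,e\kappa L\log_2L$$
*and all boxes used up to evaluation $N(\varepsilon)$ contain $x^*$.*

**Remark 4.** The constant $e\kappa$ is sharp. By Theorem 9 it is attained by **RM** with $b=1/e$ and $s=t=\lceil\log_2(L\ln L)\rceil$. Theorem 10 says nothing about runs that drop $x^*$ and regain it later.

**Proof.** Call $D_k$ *relevant* if fewer than $\bar N$ evaluations precede step $k$ and $D_0,\dots,D_k$ contain $0$. Call step $k$ *active* if moreover $t_k\le\bar N$. There are at most $\bar N$ active steps, and all steps preceding a relevant box are active.

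It suffices to show that whp every relevant box has measure at least $e^{-(1-\delta_0/2)L}$. Indeed, $\mu[f\ge\alpha^*-\varepsilon]\le Ce^{-L}$, so each evaluation in such a box succeeds with probability at most $Ce^{-\delta_0L/2}$.

Let $N_k$ be the work of step $k$, and put
$$\pi_k=\frac{\mu(T_k)}{\mu(D_k)},\qquad\iota_k=\iota(D_k),\qquad\omega_k=\min_\nu\frac{\ell_\nu(D_k)+\ell_{-\nu}(D_k)}{2h_\nu}.$$
Then $\omega_k\ge\iota_k$ and $\mu(D_k)\ge\kappa\mu(K)\omega_k^n$.

*1. A crude bound for all steps.* Let $P=\mu(S_k)/\mu(D_k)$ and $0<y<1$. The event $N_kP\le yt_k$ requires a binomial variable of mean at most $yt_k$ to reach $t_k$. The event $\pi_k/P\le ys_k/t_k$ requires one of mean $ys_k$ to reach $s_k$. By the inequalities of Markov and Chernoff,
$$\mathbb P(N_k\pi_k\le y^2s_k\mid\text{state }k)\le2\min\{y,e^{-c(y)s_k}\}.\tag{10}$$
Take $y=L^{-2}$. Whp, $\pi_k\ge L^{-6}$ in all active steps with $N_k\le\bar N$. Each coordinate width of $T_k$ is then at least $L^{-6}$ times that of $D_k$. By the density bound, whp each width of $B_k$ is at least $L^{-2}$ times that of $T_k$. So whp, in all these steps,
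$$\omega_{k+1}\ge L^{-8}\omega_k.\tag{11}$$

*2. Few steps are risky.* Let $v_k\ge1/2$ be the largest share in $T_k$ of a half-space $\{\nu x\le0\}$, and let $w$ be the width of $T_k$ in that direction. Given the past and $R_k$, we claim that
$$\mathbb P(0\notin D_{k+1})\ge cv_k^{s_k}.$$
For $s_k>4n$ it suffices that all $s_k$ points satisfy $\nu x<-w/(s_k-1)$. By the density bound this set has share at least $v_k(1-2n/(s_k-1))$. For $s_k\le4n$, some slab of thickness $w/(10n)$ within $\{|\nu x|\ge w/(4n)\}$ has share at least $c$, and it suffices that all $s_k$ points lie in it.

Fix a small $\delta>0$, and call a step *risky* if $v_k^{s_k}\ge L^{\delta-1}$. At most one active step can drop $0$. Hence the expected number of risky active steps is $O(L^{1-\delta})$.

*3. Almost all steps are good.* In a step that is not risky,
$$s_k>(1-\delta)\log_2L,\qquad s_k(1-v_k)\ge\tfrac14\ln L.$$
Contract $T_k\cap\{\nu x\ge0\}$ by the factor $\delta$ towards a point of its closure maximizing $\nu x$. This shows that $\{\nu x\ge(1-\delta)\ell_\nu(T_k)\}$ has share at least $\delta^n(1-v_k)$ in $T_k$.

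Call a step *good* if it is not risky and
$$N_k\pi_k\ge(1-\delta)^2s_k,\qquad\ell_\nu(B_k)\ge(1-\delta)\ell_\nu(T_k)\quad\text{for all }\nu.$$
By (10) and the last estimate, the expected number of active steps that are not good is $O(L^{1-\delta}+\bar NL^{-c})$, with $c=c(\delta)>0$. So whp there are $o(L/\ln L)$ of them.

*4. Progress in a good step.* The density bound gives $\ell_\nu(T_k)\ge(1-v_k)w/n$, where $w$ is now the width of $T_k$ in direction $\nu$. On the event of part 1, a good active step with $N_k\le\bar N$ therefore has
$$\iota_k\ge L^{-8}\omega_k.\tag{12}$$
It also has $\iota_{k+1}\ge(1-\delta)\min\{\iota_k,\varrho(R_k)\}$.

Suppose $\omega_k\le\omega_*$, where $\omega_*<\omega_0$ is a small constant depending on $\delta$. If $\varrho(R_k)<\iota_k$, then (3) gives $(1-\delta)\mu(K_{R_k})\le\mu(K)\varrho(R_k)^n$. Consequently
$$\Big(\frac{\iota_k}{\varrho(R_k)}\Big)^n\le\frac1{(1-\delta)\kappa\pi_k}\le\frac{N_k}{(1-\delta)^3\kappa s_k}.$$
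Using $\ln x\le x/e$ and $N_k\ge s_k$, we obtain, whether or not $\varrho(R_k)<\iota_k$,
$$n\ln\frac{\iota_k}{\iota_{k+1}}\le\frac{(1+C\delta)N_k}{e\kappa\log_2L},\tag{13}$$
with $C$ independent of $\delta$.

*5. Summation.* Let $D_k$ be relevant with $\omega_k\le\omega_*$. Go back to the last box with $\omega>\omega_*$ and apply (11) to the step leaving it. Split the later steps into those that are not good and maximal runs of good steps. Apply (11) to the former. For each run use (12) at its start, (13) along it, and $\omega\ge\iota$ at its end. Whp this gives, for all such $k$,
$$n\ln\frac1{\omega_k}\le\frac{(1+C\delta)\bar N}{e\kappa\log_2L}+o(L)=(1+C\delta)(1-\delta_0)L+o(L).$$
For small $\delta$, the required bound on $\mu(D_k)$ follows. ∎

We can now compare the methods. By Theorem 8, as $t\to\infty$ the probability of reaching accuracy $\varepsilon$ stays away from $0$ and $1$ exactly when $s=\log_2L+O(1)$. At a prescribed probability of success, a successful run therefore costs
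$$(1+o(1))\,\frac{\kappa L\log_2L}{b\ln(1/b)}$$
evaluations. The fraction $a$ of points used for the box has disappeared from this expression. The table gives the limiting ratios of work in the nondegenerate case.

| $n$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| **ZM** / **PDM**, equal $t$ | 1.52 | 1.39 | 1.36 | 1.33 |
| **ZM** / **PDM**, same prescribed reliability | 1.01 | 0.93 | 0.90 | 0.89 |
| **ZM** / bound of Theorem 10 | 1.16 | 1.06 | 1.03 | 1.01 |

For $p=2$ and every $n\ge2$ we have $1/e<b_Z\le1/2$. The factor $1/(b\ln(1/b))$ is then at most $2/\ln2\approx2.885$ for **ZM**. It equals $5/\ln5\approx3.107$ for **PDM**, and its minimum is $e\approx2.718$.

## 7 Conclusions

Under (A1)–(A3) and with fresh samples, the attainable number of digits is governed by the number $s$ of points that determine the box. In this asymptotic sense **PDM** is less reliable than **ZM** for the same $t$.

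At a nondegenerate maximum with $n\ge2$, restoring the reliability costs more than the acceleration saves. If the level sets are also convex, no schedule that keeps the maximizer in its boxes saves as much as 6% over **ZM** asymptotically. When the two safeguards of [4] are viewed as the parameters of a rank rule, the first has no effect on the leading term of the work at a prescribed reliability, and the second is best set so that the fraction $1/e$ of the points lies above the new level.

These are limit statements for a fixed function. For moderate $t$, an early loss caused by competing local maxima may matter more than the mechanism studied here. The corresponding law with reuse of points remains open.
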